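# Worst-case rates of posterior contraction in nonparametric regression with Laplace errors

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider regression on $[0,1]^d$ with Laplace errors of unknown scale. The prior on the regression function has small-ball exponent $\kappa$ at the truth and tail exponent $\tau$ for the Lipschitz norm, which quantifies the conditions of Choi (2009). The scale has an independent prior with density bounded below near its true value. We find the best $L^1$ contraction rate that these conditions guarantee. The rate has four regimes. Our upper and lower bounds agree up to constants for space-filling fixed designs. They also agree for random designs with density bounded above and below, apart from a logarithmic factor in one regime. For the fixed designs, consistency is guaranteed if and only if $\tau>\kappa d/(\kappa+2)$. For the random designs the threshold is $\kappa d/(\kappa+4)$, with equality left open. If the design is random and the regression functions are uniformly bounded, the tail condition can be dropped, and the worst-case rate is exactly the power $2/3$ of the prior mass rate.

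**Keywords** Posterior contraction · Lower bound · Laplace distribution · Sieve · Goodness-of-fit tests · Inconsistency

## 1 Introduction

This paper determines how much can be deduced about a regression posterior from two facts: the prior charges neighborhoods of the true function, and it rarely produces steep functions. For Laplace errors, we prove a contraction rate for all priors that satisfy quantitative forms of these conditions. We then construct priors showing that the exponent of this rate cannot be improved.

Choi (2009), extending Choi and Schervish (2007), proved almost sure consistency for a class of symmetric error densities whose main example is the Laplace density. He required the function and its derivative to be bounded by $n^{3/4}$ outside a set of exponentially small prior probability. For Hellinger and $L^1$ consistency with random covariates he added a uniform bound on the functions. For fixed covariates in several dimensions he added a uniform bound on their gradients. He obtained no rates. Chatterjee and Bhattacharya (2018) later studied the exponential decay of posterior probabilities under normal and Laplace errors.

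The standard route to rates is that of Ghosal et al. (2000) and Ghosal and van der Vaart (2007). It gives the slower of a rate $\epsilon_n$ determined by prior mass and a rate determined by the entropy of a sieve. Walker et al. (2007) replace entropy by a summability condition, and Chae and Walker (2017) give other conditions for consistency. Fractional posteriors need prior mass only (Bhattacharya et al. 2019). The ordinary posterior needs more, as the counterexample in Barron et al. (1999) shows; see also Bariletto and Walker (2025), and Diaconis and Freedman (1998) for inconsistency in regression. Castillo (2008) gives lower bounds on rates for Gaussian process priors. We know of no published result that identifies the worst rate over a class of priors once the entropy condition fails.

In our setting, the entropy condition is necessary for the rate $\epsilon_n$ to be guaranteed. When it fails, however, the entropy bound is never sharp. The correct rate first follows a goodness-of-fit rate. It then stays at $\epsilon_n^{2/3}$ over a whole range of tail exponents, because of the corner of the Laplace density. In the last regime it depends on the type of design. With random covariates, the posterior can remain consistent when the entropy of the sieve exceeds $n$ by a power of $n$.

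Several ingredients are borrowed. The reduction to tests is due to Schwartz (1965). Quadratic tests and bumps with random signs come from minimax testing (Ingster and Suslina 2003). Close pairs of covariates are a standard tool in variance estimation (Shen et al. 2020; see Aronow and Lopatto 2026 for recent work on that problem). Playing a thin prior near the truth against a mixture that imitates the truth is Barron's device. One construction also uses the decomposition of the exponential law in Gaver and Lewis (1980), and a Poisson maximum field of the kind studied by Schlather (2002).

Section 2 describes the model and Section 3 states the main results, which are proved in Section 4. Section 5 treats bounded regression functions and the $n^{3/4}$ sieve. Section 6 concludes.

## 2 Problem description

### 2.1 Regression with Laplace errors

The data $\mathcal D_n=\{(X_i,Y_i)\}_{i=1}^n$ satisfy
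$$Y_i=\eta(X_i)+\sigma Z_i,\qquad X_i\in[0,1]^d .$$
The errors $Z_i$ are independent of each other and of the covariates, with density $\phi(z)=e^{-|z|}/2$. Put $\phi_\sigma(z)=\phi(z/\sigma)/\sigma$. The parameter $\theta=(\eta,\sigma)$ has a prior $\Pi=\Pi_\eta\times\Pi_\sigma$ that does not depend on $n$. The true value is $\theta_0=(\eta_0,\sigma_0)$, with $\eta_0$ continuously differentiable.

We write $P_\theta$ for the law of the data and $E_\theta^X$ for expectation given the covariates. The subscript $0$ refers to $\theta_0$. Distances in $\mathbb R^d$ are in the maximum norm, $\|\eta\|_{\rm Lip}=\|\eta\|_\infty+\mathrm{Lip}(\eta)$, and $\|\eta\|_1=\int_{[0,1]^d}|\eta|\,dx$.

### 2.2 Posterior contraction

The posterior *contracts at rate* $\delta_n$ if, for some constant $M$,
$$\Pi\big(\|\eta-\eta_0\|_1+|\sigma/\sigma_0-1|>M\delta_n\mid\mathcal D_n\big)\to0\quad\text{a.s. }[P_0].$$
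We prove every almost sure statement by showing that the expected posterior probabilities are summable in $n$. Fixed designs may therefore be triangular arrays, coupled in any way.

## 3 Main results

Let $\kappa,\tau>0$. We make two assumptions on the prior.

**Assumption A.1** For some $a>0$ and all small $t>0$,
$$\Pi_\eta(\|\eta-\eta_0\|_\infty\le t)\ge\exp(-at^{-\kappa}).$$
Moreover, $\Pi_\sigma$ has a density bounded away from zero near $\sigma_0$.

**Assumption A.2** For some $\beta>0$ and all large $t$,
$$\Pi_\eta(\|\eta\|_{\rm Lip}>t)\le\exp(-\beta t^\tau).$$

Assumption A.1 quantifies Choi's P.1. His P.2 and P.2d, read for large $n$, are the case $\tau=4/3$ of A.2. The design satisfies one of the following, the first being his D.1d.

**Assumption D.1** The covariates are fixed. For some $K_0>0$, every cube in $[0,1]^d$ of volume at least $1/(K_0n)$ contains a design point.

**Assumption D.2** The covariates are i.i.d. from a distribution $Q$ whose density is bounded away from zero and infinity.

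Define
$$\epsilon_n=n^{-1/(2+\kappa)},\qquad s_n=n\epsilon_n^2=\epsilon_n^{-\kappa},\qquad L_n=s_n^{1/\tau},\qquad \Lambda_n=L_n^d/n .$$
Thus $L_n$ is the order of the largest Lipschitz norm that the prior tail does not exclude. Put
$$\zeta_n=\max\Big\{\epsilon_n,\ \min\big\{(\Lambda_n\epsilon_n^2)^{1/(d+4)},\ \epsilon_n^{2/3}\big\}\Big\},$$
and
$$\begin{aligned}
\delta_n&=\max\{\zeta_n,\Lambda_n^{1/d}\},& \tau_*&=\kappa d/(\kappa+2)&&\text{under D.1},\\
\delta_n&=\max\{\zeta_n,\epsilon_n\Lambda_n^{1/2}\},& \tau_*&=\kappa d/(\kappa+4)&&\text{under D.2}.
\end{aligned}$$
All these sequences are powers of $n$, and $\delta_n\to0$ exactly when $\tau>\tau_*$.

**Theorem 1** *Assume D.1 or D.2, and let $\tau>\tau_*$. For every prior satisfying A.1 and A.2, the posterior contracts at rate $\delta_n$.*

For the converse, put $\gamma_n=\min\{1,\delta_n\}$ under D.1. Under D.2, put
$$\gamma_n=\min\Big\{1,\ \max\big\{\zeta_n,\ \epsilon_n\Lambda_n^{1/2}(\log n)^{-1-d/2}\big\}\Big\}.$$

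**Theorem 2** *Fix $\kappa,\tau>0$, the truth $\theta_0$, a design satisfying D.1 or D.2, and any $\Pi_\sigma$ as in A.1. There are $c>0$ and a prior $\Pi_\eta$ on continuously differentiable functions, satisfying A.1 and A.2, such that*
$$\Pi(\|\eta-\eta_0\|_1\le c\gamma_n\mid\mathcal D_n)\to0\quad\text{a.s. }[P_0].$$
*In particular, this posterior is inconsistent if $\tau\le\tau_*$ under D.1, or if $\tau<\tau_*$ under D.2.*

Dropping the index $n$, the regimes are as follows.

| Rate $\delta$ | Fixed design | Random design |
|---|---|---|
| $\epsilon$ | $\Lambda\le\epsilon^{d+2}$ | the same |
| $(\Lambda\epsilon^2)^{1/(d+4)}$ | $\epsilon^{d+2}\le\Lambda\le\epsilon^{2(d+1)/3}$ | the same |
| $\epsilon^{2/3}$ | $\epsilon^{2(d+1)/3}\le\Lambda\le\epsilon^{2d/3}$ | $\epsilon^{2(d+1)/3}\le\Lambda\le\epsilon^{-2/3}$ |
| $\Lambda^{1/d}$ (fixed), $\epsilon\Lambda^{1/2}$ (random) | $\epsilon^{2d/3}\le\Lambda<1$ | $\epsilon^{-2/3}\le\Lambda<\epsilon^{-2}$ |

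For comparison, the sieve $\{\|\eta\|_{\rm Lip}\le CL\}$ has $t$-entropy of order $(L/t)^d$. The usual condition $(L/t)^d\le nt^2$ leads to the rate $\max\{\epsilon,\Lambda^{1/(d+2)}\}$. This equals $\delta$ when $\Lambda\le\epsilon^{d+2}$. It is polynomially slower when $\epsilon^{d+2}<\Lambda<1$, and it gives nothing when $\Lambda\ge1$.

## 4 The proofs of main results

Replacing $Y_i$ by $(Y_i-\eta_0(X_i))/\sigma_0$, we assume $\eta_0=0$ and $\sigma_0=1$. This changes only the constants in A.1 and A.2. Throughout, $n$ is large. The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, do not depend on $n$ or $\theta$. The likelihood ratio is
$$R_n(\theta)=\prod_{i=1}^n\frac{\phi_\sigma(Y_i-\eta(X_i))}{\phi(Y_i)}.$$

Both proofs use a partition of $[0,1]^d$ into $K=h^{-d}$ cubes of side $h$, called *cells*, where
$$K\asymp n\zeta^4/\epsilon^2. \tag{1}$$
Since $\epsilon\le\zeta\le\epsilon^{2/3}$, we have $K\gtrsim s$ and $n/K\gtrsim\epsilon^{-2/3}$. Also $(Lh/\zeta)^d\asymp\Lambda\epsilon^2/\zeta^{d+4}$, so the definition of $\zeta$ gives
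$$Lh\lesssim\zeta\ \text{ if }\zeta<\epsilon^{2/3},\qquad Lh\gtrsim\zeta\ \text{ if }\zeta>\epsilon. \tag{2}$$

Besides the inequalities of Hoeffding, Bernstein and Chernoff, we use two published facts.

* **Convex concentration** (Talagrand 1996). A convex function of independent $[-1,1]$-valued variables that is 1-Lipschitz for the Euclidean norm deviates from its median by $x$ or more with probability at most $4e^{-x^2/16}$.
* **Negative association** (Joag-Dev and Proschan 1983). Multinomial counts $N_j$ satisfy $E\prod_jf_j(N_j)\le\prod_jEf_j(N_j)$ if the $f_j\ge0$ are all nondecreasing or all nonincreasing.

### 4.1 Proof of Theorem 1

#### 4.1.1 Prior mass

**Lemma 1** *Under A.1, there is a constant $A$ such that $P_0(\int R_n\,d\Pi<e^{-As})\le e^{-s}$.*

*Proof* Let $|u|\le\epsilon$, $|\sigma-1|\le\epsilon$ and $q=\phi_\sigma(\cdot-u)$. Then $\ell=\log(\phi/q)$ satisfies $|\ell(y)|\lesssim\epsilon(1+|y|)$. Hence
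$$\int\phi^2/q=1+2\int(\cosh\ell-1)\phi\le1+C\epsilon^2 .$$
It follows that
$$E_0R_n(\theta)^{-1}\le e^{Cs}\quad\text{if }\|\eta\|_\infty\le\epsilon,\ |\sigma-1|\le\epsilon. \tag{3}$$
This set of parameters has prior mass at least $e^{-(a+1)s}$. Apply Jensen's inequality to the prior conditioned on this set, and then Markov's inequality. □

By A.2, we can fix $C_0$ so that
$$\Pi_\eta(\mathrm{Lip}(\eta)>C_0L)\le e^{-(A+1)s}. \tag{4}$$

#### 4.1.2 Construction of the test

We use a single test and do not cover the sieve. Under D.1, divide $[0,1]^d$ into $k^d$ equal cubes with $k=\lfloor(K_0n)^{1/d}/2\rfloor$. Each has a design point in its interior, and we retain one such point per cube. Under D.2 we retain all points. In both cases the number retained is of order $n$, and $\langle\cdot\rangle$ denotes the average over retained observations. Put
$$\rho=\epsilon\max(1,\Lambda)^{1/2}.$$
Since $\tau>\tau_*$, we have $\rho\le\delta$, and $\rho$ is a negative power of $n$.

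Call the design *regular* if it has the properties in the next lemma.

**Lemma 2** *Outside events with summable probabilities, the following hold.*

1. *There are $m\gtrsim n/\max(1,\Lambda)$ disjoint pairs of design points, with the two points of each pair within distance $C/L$.*
2. *Every cell contains at least two retained points.*
3. *Under D.2, there is a partition into cubes of side $g\asymp(\log n/n)^{1/d}$, each containing at least $cng^d$ points.*

*Proof* Under D.1 we have $\Lambda<1$. Part 1 follows by pairing points of adjacent cubes, and part 2 follows from $kh\to\infty$.

Under D.2, parts 2 and 3 follow from Chernoff's inequality and a union bound, with a large enough constant in $g$. For part 1, partition $[0,1]^d$ into $K'\asymp n\max(1,\Lambda)$ equal cubes. Each contains two or more points with probability at least $c(n/K')^2$. The expected number of such cubes is thus at least $cn/\max(1,\Lambda)\ge cs$. Negative association gives Chernoff's lower-tail bound for this number. □

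On a regular design, define the following statistics.

* $F(t)$ is the fraction of the $m$ pairs $(i,j)$ with $Y_i-Y_j>t$. Fix a constant $t_0$ that bounds $|\eta(X_i)-\eta(X_j)|$ on all pairs whenever $\mathrm{Lip}(\eta)\le C_0L$.
* For $b\in\{1,\epsilon^{2/3}\}$, let $H_b(y)=y^2/(2b)$ if $|y|\le b$, and $H_b(y)=|y|-b/2$ otherwise. Put $U_b=\langle H_b(Y)\rangle$ and $V_b=b^{-1}\langle1\{|Y|\le b\}\rangle$.
* With $N_\Gamma$ the number of retained points in the cell $\Gamma$, and inner sums over those points, put
$$W=\Big\{\sum_\Gamma N_\Gamma^{-1}\Big(\sum_{X_i\in\Gamma}\operatorname{sign}Y_i\Big)^2\Big\}^{1/2}.$$

Call the data *$\theta$-typical* if
$$|F(t_0+j)-E^X_\theta F(t_0+j)|\le C_1\rho,\qquad j=0,1,2,3, \tag{5}$$
$$|U_b-E^X_\theta U_b|\le C_1\sigma\epsilon,\qquad |V_b-E^X_\theta V_b|\le C_1\Big(\frac{\epsilon}{\sqrt{\sigma b}}+\frac{\epsilon^2}{b}\Big), \tag{6}$$
$$|W-(E^X_\theta W^2)^{1/2}|\le C_1\sqrt s. \tag{7}$$
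Under D.2 we also require, with $T=1+2C_0Lg$,
$$\int\min(|\eta|,T)\,dQ\le2\langle|\eta|\rangle+C_1T\epsilon^2. \tag{8}$$

**Lemma 3** *If $C_1$ is large enough, then for every $\theta$,*
$$P_\theta(\text{the design is regular and the data are not $\theta$-typical})\le e^{-(A+1)s}.$$

*Proof* For (5)–(7), condition on the design. Hoeffding's inequality gives (5), since $m\rho^2\gtrsim s$. Bernstein's inequality gives (6), since $|H_b(u+\sigma Z)-H_b(u)|\le\sigma|Z|$ and $P(|u+\sigma Z|\le b)\le b/\sigma$.

The statistic $W$ is the norm of an orthogonal projection of the vector of signs. Convex concentration applies to it, and also puts its median within a constant of $(E_\theta^XW^2)^{1/2}$. This gives (7).

For (8), let $I$ be its left side. There is nothing to prove unless $I>C_1T\epsilon^2$. In that case, Chernoff's inequality bounds the probability of $\langle\min(|\eta|,T)\rangle<I/2$ by $e^{-nI/(8T)}\le e^{-C_1s/8}$. □

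**Lemma 4** *There is a constant $M$ with the following property. If $\mathrm{Lip}(\eta)\le C_0L$, and some data set with regular design is both $\theta$-typical and $\theta_0$-typical, then $\|\eta\|_1+|\sigma-1|\le M\delta$.*

*Proof* All conditional expectations refer to the design of this data set.

(1) *The scale.* For $t\ge0$ we have $P(Z_1-Z_2>t)=(2+t)e^{-t}/4$. By the choice of $t_0$, the sequence $f_\theta(j)=E_\theta^XF(t_0+j)$ is therefore an affine function of $j$ times $w^j$, where $w=e^{-1/\sigma}\in(0,1)$. Thus
$$f_\theta(j+2)-2wf_\theta(j+1)+w^2f_\theta(j)=0,\qquad j=0,1.$$
By (5), $f_{\theta_0}$ satisfies the same two equations up to $O(\rho)$. With $v=e^{1-1/\sigma}$, they read
$$(2+t_0+j)(1-v)^2+2(1-v)=O(\rho),\qquad j=0,1 .$$
Subtracting gives $(1-v)^2=O(\rho)$. Substituting back gives $1-v=O(\rho)$. Hence
$$|\sigma-1|\lesssim\rho. \tag{9}$$

(2) *The corner of the density.* Integration by parts gives
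$$E\{H_b(u+\sigma Z)-\sigma^2H_b''(u+\sigma Z)\}=H_b(u).$$
Therefore $\langle H_b(\eta)\rangle=E_\theta^XU_b-\sigma^2E^X_\theta V_b$, and $E_0^XU_b=E_0^XV_b\le1$. By (6) and (9),
$$\langle H_b(\eta)\rangle\lesssim\rho+\epsilon/\sqrt b .$$
Since $H_b(u)\ge|u|-b/2$, the two values of $b$ yield
$$\langle|\eta|\rangle\lesssim\rho+\epsilon^{2/3},\qquad\langle|\eta|1\{|\eta|>1\}\rangle\lesssim\rho. \tag{10}$$

(3) *The signs.* Suppose $\zeta<\epsilon^{2/3}$. Let
$$\mu_i=E^X_\theta\operatorname{sign}Y_i=\operatorname{sign}(\eta(X_i))\big(1-e^{-|\eta(X_i)|/\sigma}\big),$$
and let $\bar\mu_\Gamma$ be the cell averages. Within a cell the $\mu_i$ vary by $O(Lh)$. Since $N_\Gamma\ge2$,
$$E^X_\theta W^2=K+\sum_\Gamma\Big(N_\Gamma\bar\mu_\Gamma^2-\frac1{N_\Gamma}\sum_{X_i\in\Gamma}\mu_i^2\Big)\ge K+\frac12\sum_i\mu_i^2-Cn(Lh)^2 .$$
On the other hand $E_0^XW^2=K$, so (7) gives $E^X_\theta W^2\le(\sqrt K+2C_1\sqrt s)^2$. By (1) and (2),
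$$\langle\mu^2\rangle\lesssim(Lh)^2+\epsilon\sqrt{K/n}+\epsilon^2\lesssim\zeta^2 .$$
Thus $\langle\min(|\eta|,1)\rangle\lesssim\zeta$. Combine this with the second bound in (10), or use the first bound if $\zeta=\epsilon^{2/3}$. In all cases,
$$\langle|\eta|\rangle\lesssim\rho+\zeta\lesssim\delta .$$

(4) *Passage to the integral.* Under D.1,
$$\|\eta\|_1\le\langle|\eta|\rangle+C_0L/k\lesssim\delta.$$
Under D.2, consider a cube of side $g$ from Lemma 2. If $\sup|\eta|>T$ on it, then $\inf|\eta|\ge\frac12\sup|\eta|$ there. The integral of $|\eta|$ over the cube is then at most $C/n$ times the sum of $|\eta(X_i)|$ over its points. On every other cube, $|\eta|=\min(|\eta|,T)$. So (8) gives $\|\eta\|_1\lesssim\langle|\eta|\rangle+T\epsilon^2$. Finally,
$$T\epsilon^2\lesssim\epsilon^2\{1+(\Lambda\log n)^{1/d}\}\lesssim\rho^2\log n=o(\rho).\qquad\square$$

To finish, let $G_n$ be the event that the design is regular and the data are $\theta_0$-typical. Lemmas 2 and 3 give $\sum_nP_0(G_n^c)<\infty$. Let $\Theta_n=\{\theta:\|\eta\|_1+|\sigma-1|>M\delta\}$. By Lemmas 3 and 4 and by (4),
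$$E_0\Big[1_{G_n}\int_{\Theta_n}R_n\,d\Pi\Big]=\int_{\Theta_n}P_\theta(G_n)\,d\Pi\le2e^{-(A+1)s}.$$
Lemma 1 now gives $E_0\Pi(\Theta_n\mid\mathcal D_n)\le P_0(G_n^c)+3e^{-s}$, which is summable. This proves Theorem 1.

### 4.2 Proof of Theorem 2

Fix $p_0\in(0,1/10]$ such that the density of $\Pi_\sigma$ is bounded below on $[1-p_0,1+p_0]$.

#### 4.2.1 Assembling the prior

**Lemma 5** *Suppose that for each large $n$ there are $\sigma_n\in[1-p_0,1]$ and a probability measure $\nu_n$ on functions satisfying $\|\eta\|_{\rm Lip}\lesssim L_n$ and $\|\eta\|_1\gtrsim\gamma_n$. Suppose also that, for some constant $B$,*
$$\sum_nP_0\Big(\int R_n(\eta,\sigma_n)\,d\nu_n(\eta)<e^{-Bs_n}\Big)<\infty. \tag{11}$$
*Then the conclusion of Theorem 2 holds.*

*Proof* Extend each function to $\mathbb R^d$ by composing it with the coordinatewise projection onto the cube. Convolve it with a smooth probability kernel of radius $1/(nL_n)$. This does not increase its supremum or its Lipschitz constant. It changes the function by $O(1/n)=o(\gamma_n)$, and $\log R_n(\eta,\sigma_n)$ by $O(1)$. After increasing $B$, we may thus assume that $\nu_n$ is carried by smooth functions.

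Let $\pi_k$ be the point mass at the constant function $\epsilon_k$. For a large $n_0$ and a constant $D\ge1$ chosen below, set
$$\Pi_\eta\propto\sum_{k\ge n_0}\big(e^{-s_k}\nu_k+e^{-Ds_k}\pi_k\big).$$
Assumption A.1 holds because $s_k=\epsilon_k^{-\kappa}$ and $\epsilon_{k+1}/\epsilon_k\to1$. Assumption A.2 holds because $s_k=L_k^\tau$ and $\sum_ke^{-s_k/2}<\infty$.

For $\sigma_n\le\sigma\le\sigma_n(1+1/n)$ we have $\phi_\sigma\ge(\sigma_n/\sigma)\phi_{\sigma_n}$, and so $R_n(\eta,\sigma)\ge R_n(\eta,\sigma_n)/e$. This interval has prior mass at least $c/n$. Hence, outside events with summable probabilities,
$$\int R_n\,d\Pi\ge e^{-(B+2)s_n}. \tag{12}$$

Let $G_n'$ be the event that at most a fraction $1/2+\epsilon_n$ of the $Y_i$ are positive, and at least half lie in $[-1,1]$. By Hoeffding's inequality, $\sum_nP_0(G_n'^c)<\infty$. For a large integer $N$, consider three groups of components.

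(i) *The $\pi_k$ with $k<n/N$.* Here $\eta$ is a constant $u\in[N^{1/(2+\kappa)}\epsilon_n,1]$. If $\sigma\ge4$, then $P_\theta(|Y_i|\le1)\le1/4$. If $\sigma<4$, then $P_\theta(Y_i>0)\ge1/2+u/10$. For $N$ large, Hoeffding's inequality gives $P_\theta(G_n')\le e^{-(B+3)s_n}$ in both cases.

(ii) *The $\nu_k$ with $k\ge Nn$.* For $N$ large, their total weight is at most $Ce^{-s_{Nn}/2}\le e^{-(B+3)s_n}$.

(iii) *The $\pi_k$ with $k\ge n/N$.* With $N$ now fixed, choose $D$ so large that their total weight is also at most $e^{-(B+3)s_n}$.

By Fubini's theorem and (12), the expected posterior weight of these three groups is summable. The remaining components are the $\nu_k$ with $k<Nn$. The sequence $\gamma_k$ is eventually nonincreasing and satisfies $\gamma_{Nn}\gtrsim\gamma_n$. So these components are carried by $\{\|\eta\|_1>c\gamma_n\}$ for some $c>0$. □

It remains to construct $\nu_n$. Write $M_n$ for the integral in (11). By Markov's inequality, (11) holds if
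$$\log E_0^XM_n^{-1}\lesssim s \tag{13}$$
outside design events with summable probabilities. There are four cases, treated in Sections 4.2.2–4.2.4.

#### 4.2.2 Two deterministic perturbations

If $\delta=\epsilon$, take $\nu_n=\pi_n$ and $\sigma_n=1$. Then (11) follows from (3).

If D.1 holds and $\Lambda^{1/d}>\zeta$, take $\sigma_n=1$ and let $\nu_n$ be the point mass at
$$\eta(x)=\min(L,n^{1/d})\,\min_{i\le n}|x-X_i| .$$
This function vanishes on the design, so $M_n=1$. The points within $n^{-1/d}/4$ of the design occupy volume at most $1/2$. Hence $\|\eta\|_1\ge\gamma_n/8$.

#### 4.2.3 Bumps with random signs

Suppose $\delta=\zeta>\epsilon$, and take $\sigma_n=1$. Under D.1, use the cells containing at most $2n/K$ of the $n$ design points. These are at least half of the cells. Under D.2, use all cells. Each then contains $O(n/K)$ points outside events with summable probabilities, by Chernoff's inequality.

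Let $\nu_n$ be the law of
$$\eta(x)=\frac{2\zeta}{h}\sum_{\Gamma\text{ used}}\omega_\Gamma\operatorname{dist}(x,\mathbb R^d\setminus\Gamma),$$
where the $\omega_\Gamma$ are independent symmetric signs. Then $\|\eta\|_\infty\le\zeta$ and $\|\eta\|_1\gtrsim\zeta$. Also $\mathrm{Lip}(\eta)\le2\zeta/h\lesssim L$, by (2).

The integral $M_n$ factors over cells. Consider a used cell with $N$ points, and write $u_i=|\eta(X_i)|\le\zeta$. For $u\ge0$ and $\omega=\pm1$,
$$|y|-|y-\omega u|=\omega\operatorname{sign}(y)\min(|y|,u)-(u-|y|)_+ .$$
The factor of the cell is therefore $e^{-J}\cosh S$, where
$$S=\sum_i\operatorname{sign}(Y_i)\min(|Y_i|,u_i),\qquad J=\sum_i(u_i-|Y_i|)_+ .$$

Put $v=\sum_i\min(|Y_i|,u_i)^2\le N\zeta^2$. Under $P_0$, the signs of the $Y_i$ are independent of their absolute values. Using $1/\cosh S\le1-S^2/2+S^4/4$ and averaging over the signs, we get
$$E_0^X\big(1/\cosh S\ \big|\ (|Y_i|)_i\big)\le1-v/2+3v^2/4\le\exp(-v/2+N^2\zeta^4).$$
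Moreover, for $0\le u\le1$,
$$E\exp\big\{(u-|Z|)_+-\tfrac12\min(|Z|,u)^2\big\}\le\sinh u+e^{-u-u^2/2}\le1+Cu^3 .$$
Thus $E_0^X(e^J/\cosh S)\le\exp(CN\zeta^3+N^2\zeta^4)$. Multiplying over cells and using (1) gives
$$\log E_0^XM_n^{-1}\lesssim n\zeta^3+n^2\zeta^4/K\lesssim s,$$
which is (13).

#### 4.2.4 Sparse cones that replace part of the noise

The last case is D.2 with $\epsilon\Lambda^{1/2}>\zeta$. Then $\Lambda>1$, so $\zeta=\epsilon^{2/3}$, and $\epsilon\Lambda^{3/2}$ is a positive power of $n$. Put
$$p=\min\{p_0,\ \epsilon\Lambda^{1/2}(\log n)^{-1-d/2}\},\qquad\sigma=\sigma_n=1-p,\qquad\lambda=-\log\sigma .$$
Note that $p\asymp\gamma_n$ and $p\ge\epsilon$.

(1) *The random function.* Let $\mathcal P_+$ and $\mathcal P_-$ be independent Poisson processes on $\mathbb R^d\times(0,\infty)$, each with intensity $\lambda L^d(2^dd!)^{-1}e^{-t}\,dz\,dt$. Define
$$\xi^*_\pm(x)=\sup_{(z,t)\in\mathcal P_\pm}(t-L|x-z|)_+ .$$
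For $v\ge0$, the mean number of points with $t-L|x-z|>v$ is $\lambda e^{-v}$. Hence $P(\xi_\pm^*(x)>v)=1-\exp(-\lambda e^{-v})$. The function
$$G(v)=\log p-\log\{1-\exp(-\lambda e^{-v})\}$$
satisfies $G(0)=0$ and $0<G'\le1$, and
$$P\{G(\xi_\pm^*(x))>v\}=pe^{-v},\qquad v\ge0 .$$
So $\eta^*(x)=G(\xi^*_+(x))-G(\xi^*_-(x))$ has characteristic function $(1+\sigma^2t^2)/(1+t^2)$. Consequently, $\eta^*(x)+\sigma Z$ has exactly the density $\phi$ at every $x$.

Define $\xi_\pm$ and $\eta$ in the same way, using only the points with $t\le5\log n$. Let $\nu_n^0$ be the law of $\eta$. Then $\|\eta\|_{\rm Lip}\le5\log n+2L\lesssim L$, and for every $x$,
$$P\{\eta(x)\ne\eta^*(x)\}\le n^{-4},\qquad P(|\eta(x)|>v)\le2pe^{-v}. \tag{14}$$
Restrictions of $\eta$ to sets at mutual distance at least $r=10\log n/L$ are independent.

(2) *The likelihood of a cluster.* Join two design points if their distance is less than $r$, and call the connected components *clusters*. Let $q$ be the joint density of the responses in a cluster of size $k$ when $\eta\sim\nu_n^0$ and the scale is $\sigma$. Let $f=\phi^{\otimes k}$. For $M_n^0=\int R_n(\eta,\sigma)\,d\nu_n^0$ we have
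$$E_0^X(M_n^0)^{-1}=\prod_{\rm clusters}\int f^2/q .$$
We claim that
$$\log\int f^2/q\ \lesssim\ \begin{cases}n^{-2},&k=1,\\ p^2\log^2(1/p),&k=2,\\ kp,&k\ge3.\end{cases} \tag{15}$$

Let $\mathcal E$ be the event that $\xi_+$ or $\xi_-$ is positive at some point of the cluster. Then $P(\mathcal E^c)\ge e^{-2k\lambda}=\sigma^{2k}$, so $q\ge\sigma^{2k}\phi_\sigma^{\otimes k}$. Also
$$\int\phi^2/\phi_\sigma=\sigma^2/(1-2p)=1+O(p^2).$$
Hence $\int f^2/q\le(1-2p)^{-k}$, which settles $k\ge3$. For $k\le2$ we bound $\int f^2/q-1=\int(f-q)^2/q$.

For $k=1$, (14) gives $\int|q-\phi|\le2n^{-4}$ and $\sup|q-\phi|\le n^{-4}$. Splitting according to whether $q\ge\phi$, we obtain
$$\int\frac{(\phi-q)^2}{q}\le2n^{-4}+n^{-2}\int\frac{\phi^{3/2}}{\sigma^2\phi_\sigma}\lesssim n^{-2}.$$

For $k=2$, let $V,V'$ be the two values of $\eta$. Write $q=q_0+q_1$, where
$$q_0=P(\mathcal E^c)\phi_\sigma^{\otimes2},\qquad q_1(y,y')=E\{1_{\mathcal E}\phi_\sigma(y-V)\phi_\sigma(y'-V')\}.$$
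Then $\int(f-q)^2/q\le2\int(f-q_0)^2/q_0+2\int q_1^2/q$. Since $P(\mathcal E)\le4p$,
$$\int\frac{(f-q_0)^2}{q_0}=\frac{P(\mathcal E)^2+O(p^2)}{P(\mathcal E^c)}\lesssim p^2 .$$
Next, $\phi_\sigma(y-V)^2\le e^{-2(|y|-|V|)_+}$. By (14),
$$E\{1_{\mathcal E}\phi_\sigma(y-V)^2\}\le4pe^{-2|y|}+\int_0^{|y|}2e^{-2(|y|-v)}P(|V|>v)\,dv\le8pe^{-|y|}.$$
The Cauchy–Schwarz inequality now gives $q_1^2\lesssim p^2f$. On the square $|y|,|y'|\le2\log(1/p)$ we have $q\ge q_0\gtrsim f$. So the square contributes $O(p^2\log^2(1/p))$ to $\int q_1^2/q$. Its complement contributes at most its $q$-probability, which is at most $2(p^2+n^{-4})\lesssim p^2$. This proves (15).

(3) *Counting clusters.* Put $\alpha=nr^d\asymp(\log n)^d/\Lambda$, which tends to zero. Let $j\in\{2,3\}$. A point in a cluster of size at least $j$ belongs to a set of $j$ design points of diameter less than $2r$. Such a set lies in one cube of one of the $2^d$ grids of mesh $4r$ shifted by the vectors in $\{0,2r\}^d$.

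For the counts $N_l$ in one such grid, negative association gives
$$E\exp\Big(\sum_lN_l1\{N_l\ge j\}\Big)\le\Big(1+\sum_{k\ge j}\frac{(C\alpha)^k}{k!}\Big)^{Cr^{-d}}\le\exp(Cn\alpha^{j-1}).$$
So, with probability $1-O(n^{-2})$, at most $C(n\alpha^{j-1}+\log n)$ points lie in clusters of size at least $j$. By (15),
$$\log E_0^X(M_n^0)^{-1}\lesssim\log n+n\alpha p^2\log^2n+n\alpha^2p .$$
The second term is $O(s)$ by the choice of $p$. The third is at most $Cs(\log n)^{2d}/(\epsilon\Lambda^{3/2})=o(s)$. Thus $\nu_n^0$ satisfies (13), and hence (11).

(4) *Distance from the truth.* At every $x$,
$$E\min(|\eta(x)|,1)\ge p(1-p)/e-n^{-4}\ge p/4 .$$
The unit cube contains at least $cr^{-d}$ cubes of side $r$ at mutual distance at least $r$. The averages of $\min(|\eta|,1)$ over them are independent and lie in $[0,1]$. By Chernoff's inequality, for small $c>0$ the set $\mathcal B=\{\|\eta\|_1<cp\}$ satisfies
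$$\nu_n^0(\mathcal B)\le\exp(-cpr^{-d}),\qquad\text{and}\qquad pr^{-d}=pn/\alpha\gg s .$$

Let $\nu_n$ be $\nu_n^0$ conditioned on $\mathcal B^c$. Then $M_n\ge M_n^0-\int_{\mathcal B}R_n(\eta,\sigma)\,d\nu_n^0$, and the subtracted term has $P_0$-mean $\nu_n^0(\mathcal B)$. By Markov's inequality, $\nu_n$ also satisfies (11), with a larger $B$. Lemma 5 completes the proof of Theorem 2.

## 5 Supplementary results

### 5.1 Uniformly bounded regression functions

Theorem 3 of Choi (2009) assumes both the derivative sieve and a uniform bound on the regression functions. Under A.1 and Laplace errors, the uniform bound alone gives a rate in every dimension.

**Theorem 3** *Let the covariates be i.i.d. from $Q$, and let $M_0>\|\eta_0\|_\infty$.*

1. *For any $Q$ and any prior satisfying A.1 and $\Pi_\eta(\|\eta\|_\infty<M_0)=1$, the posterior contracts at rate $\epsilon_n^{2/3}$, with the $L^1(Q)$ norm in place of $\|\cdot\|_1$.*
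2. *Under D.2, some such prior satisfies $\Pi(\|\eta-\eta_0\|_1\le c\epsilon_n^{2/3}\mid\mathcal D_n)\to0$ a.s. $[P_0]$ for some $c>0$.*

*Proof* 1. Normalize as in Section 4, and let $t_0$ bound $|\eta|$ on the support of the prior. Redefine $F(t)$ as the fraction of responses above $t$. Define typicality by (5) with $\rho=\epsilon$, by (6), and by (8) with $T=t_0$. Lemma 3 then holds with no regularity requirement on the design.

Now $E_\theta^XF(t_0+1)=e^{-1/\sigma}E_\theta^XF(t_0)$, while $E_0^XF(t)=e^{-t}/2$ for $t\ge0$. If a data set is typical for both $\theta$ and $\theta_0$, this gives $|\sigma-1|\lesssim\epsilon$. Step (2) of Lemma 4 gives $\langle|\eta|\rangle\lesssim\epsilon^{2/3}$, and (8) gives $\int|\eta|\,dQ\lesssim\epsilon^{2/3}$. Conclude as in Theorem 1, without using (4).

2. Take $\tau=\kappa d/(\kappa+2)$, so that $\Lambda=1$ and $\delta=\zeta=\epsilon^{2/3}$. The prior of Sections 4.2.1 and 4.2.3 is carried by $\{\|\eta-\eta_0\|_\infty\le\sigma_0\zeta_{n_0}\}$. It respects the bound $M_0$ when $n_0$ is large. □

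### 5.2 The $n^{3/4}$ sieve with multi-dimensional covariates

Take $\tau=4/3$, as in Choi (2009), with no uniform bound on the functions or their gradients. Take also $\kappa=d$, the entropy exponent of a Lipschitz ball. Theorems 1 and 2 give the following worst-case rates.

| $d$ | Entropy bound | Fixed design (D.1) | Random design (D.2) |
|---|---|---|---|
| 1 | $n^{-1/4}$ | $n^{-17/60}$ | $n^{-17/60}$ |
| 2 | $n^{-1/16}$ | $n^{-1/8}$ | $n^{-1/6}$ |
| 3 | none | can be inconsistent | $n^{-1/40}$, up to logarithms |
| $\ge4$ | none | can be inconsistent | can be inconsistent |

For this $\kappa$, the uniform bounds can therefore be dropped exactly when $d\le2$ for fixed designs, and exactly when $d\le3$ for random designs. If only the qualitative condition P.1 is kept, then $\kappa$ may be arbitrarily large. Theorem 2 then gives an inconsistent prior satisfying P.1 and P.2d in every dimension $d\ge2$, under either design.

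## 6 Conclusions

For Laplace errors, we have found the exponent of the best $L^1$ rate implied by a small-ball condition and a tail condition on the Lipschitz norm. The worst priors hide their departure from the truth in bumps with random signs, in the gaps of a fixed design, or in sparse cones that replace part of the noise. A random design exposes the cones through its close pairs of covariates, which accounts for its lower consistency threshold.

The priors in Theorem 2 depend on the truth, and under D.1 on the design. They mark the limit of what the assumptions imply, and a particular prior may do much better. We have not closed the logarithmic gap in the last regime under D.2, nor decided the boundary case $\tau=\tau_*$ there. The proofs use the corner and the exponential tails of the Laplace density, and the rates for the other error densities in Choi's class remain to be found.

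## References

Aronow, P. M., Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bariletto, N., Walker, S. G. (2025). On a necessary condition for posterior inconsistency. arXiv:2510.18126.

Barron, A. R., Schervish, M. J., Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *The Annals of Statistics*, *27*, 536–561.

Bhattacharya, A., Pati, D., Yang, Y. (2019). Bayesian fractional posteriors. *The Annals of Statistics*, *47*, 39–66.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electronic Journal of Statistics*, *2*, 1281–1299.

Chae, M., Walker, S. G. (2017). A novel approach to Bayesian consistency. *Electronic Journal of Statistics*, *11*, 4723–4745.

Chatterjee, D., Bhattacharya, S. (2018). Posterior convergence of Gaussian and general stochastic process regression under possible misspecifications. arXiv:1810.10495.

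Choi, T. (2009). Asymptotic properties of posterior distributions in nonparametric regression with non-Gaussian errors. *Annals of the Institute of Statistical Mathematics*, *61*, 835–859.

Choi, T., Schervish, M. J. (2007). On posterior consistency in nonparametric regression problems. *Journal of Multivariate Analysis*, *98*, 1969–1987.

Diaconis, P., Freedman, D. (1998). Consistency of Bayes estimates for nonparametric regression: normal theory. *Bernoulli*, *4*, 411–444.

Gaver, D. P., Lewis, P. A. W. (1980). First-order autoregressive gamma sequences and point processes. *Advances in Applied Probability*, *12*, 727–745.

Ghosal, S., Ghosh, J. K., van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *The Annals of Statistics*, *28*, 500–531.

Ghosal, S., van der Vaart, A. W. (2007). Convergence rates of posterior distributions for noniid observations. *The Annals of Statistics*, *35*, 192–223.

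Ingster, Yu. I., Suslina, I. A. (2003). *Nonparametric goodness-of-fit testing under Gaussian models*. New York: Springer.

Joag-Dev, K., Proschan, F. (1983). Negative association of random variables with applications. *The Annals of Statistics*, *11*, 286–295.

Schlather, M. (2002). Models for stationary max-stable random fields. *Extremes*, *5*, 33–44.

Schwartz, L. (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, *4*, 10–26.

Shen, Y., Gao, C., Witten, D., Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *The Annals of Statistics*, *48*, 3589–3618.

Talagrand, M. (1996). A new look at independence. *The Annals of Probability*, *24*, 1–34.

Walker, S. G., Lijoi, A., Prünster, I. (2007). On rates of convergence for posterior distributions in infinite-dimensional models. *The Annals of Statistics*, *35*, 738–746.
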